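# Population Control meets the Needle in a Haystack: Doubling is the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-based population size adaptation (TBPSA) doubles the population of a self-adaptive evolution strategy when the fitness stagnates. Cauwet and Teytaud showed that it almost surely leaves bounded plateaus. We ask how fast the population has to grow to leave *every* plateau, and we give necessary and sufficient conditions. For almost sure escape, about $n/\log n$ parents at generation $n$ are enough. For a finite expected number of evaluations, the critical growth factor is exactly $2$, in every dimension and for every learning rate. We also settle the critical case. With its default parameters, TBPSA finds a needle in a haystack almost surely, but in infinite expected time. No population schedule gives the escape time a finite variance.

## 1 Introduction

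### 1.1 Population control

Population control [9] was designed for noisy optimization: a statistical test detects stagnation, and the population is then enlarged. TBPSA is the variant implemented in Nevergrad [14]. Cauwet and Teytaud [5] studied it without noise. They observed that, on a plateau, doubling the population makes the logarithm of the step-size an $L^2$-bounded martingale. The step-size therefore has a positive limit, and some offspring eventually leaves the plateau.

This raises two questions. How much growth is needed? Is there anything special about the factor $2$?

### 1.2 Unbounded plateaus

The proof in [5] uses the diameter of the plateau, so it covers bounded plateaus. These turn out to require no growth at all. Growth matters when the objective function is constant outside a bounded region, which the algorithm has to find.

Let $\mu_n$ be the number of parents at generation $n$, $d$ the dimension and $\tau$ the learning rate. Put
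$$v_n=\sum_{k<n}\frac1{\mu_k},\qquad r_n=\sum_{k\ge n}\frac1{\mu_k}.$$
We prove the following, for plateaus whose complement has positive volume.

- Every plateau is escaped almost surely if and only if $\sum_n 1/(n\sqrt{v_n})=\infty$ (Theorem 1). The step-size does not have to converge.
- When $r_0<\infty$, the critical order for the moments of the escape time is explicit, and it is at most $1$ (Theorem 2).
- Every plateau is escaped in finite expected time if and only if $r_0\le1$ and $r_{k+1}\le1/\mu_k$ for all $k$, with $\log\mu_k>d\tau^2(1-1/\mu_k)$ whenever $r_{k+1}=1/\mu_k$ (Theorem 3).

Under doubling, $r_{k+1}=1/\mu_k$ for every $k$.

### 1.3 Known results

**Evolution strategies.** The closest result is the plateau theorem of [5], which treats one schedule and does not estimate the escape time. Self-adaptation on flat functions is discussed in [4], and the bias of the log step-size in [8]. Premature and global convergence of elitist strategies are studied in [15, 6]. Doubling is a common choice in restarts [2] and in adaptive offspring populations [12]. Growth factors and waiting times for population control are examined in [13], with cumulative step-size adaptation. We know of no earlier necessary and sufficient condition on the population for escaping plateaus.

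**Probability.** With a constant population, the parent and its step-size form a centered random walk on the affine group [3], and such walks are known to be transient [7]. Theorem 1 determines how much growth removes this transience. Its proof borrows the idea of Hirsch's integral test for the maximum of a random walk [10]. The proof of Theorem 3 uses the principle that a large sum of log-normal variables is due to a single term [1]. The condition that each term of a series dominate its tail goes back to Kakeya's work on subsums [11]. We prove the estimates we need from textbook facts on martingales and Brownian motion.

### 1.4 Optimization algorithms

Fix $d\ge1$ and $\tau>0$. Throughout, $N,N_{n,i}$ are standard Gaussian variables and $Z,Z_{n,i}$ are standard Gaussian vectors of $\mathbb R^d$, all independent. Generation $n\ge0$ evaluates the offspring
$$x_{n,i}=x_n+\sigma_{n,i}Z_{n,i},\qquad \sigma_{n,i}=\sigma_ne^{\tau N_{n,i}},\qquad 1\le i\le\lambda_n. \tag{1}$$
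The $\mu_n$ best are selected, with ties broken uniformly at random. Then $x_{n+1}$ is the arithmetic mean of their positions, and $\sigma_{n+1}$ is the geometric mean of their step-sizes. By translation and scaling, we take $x_0=0$ and $\sigma_0=1$.

The population sizes are chosen by a deterministic rule from past fitness values. On a plateau these values are all equal, so the rule produces a deterministic *schedule* $(\mu_n,\lambda_n)$. All schedules in this paper satisfy, for some constant $M$,
$$\mu_n\le\mu_{n+1}\le M\mu_n,\qquad \mu_n\le\lambda_n\le M\mu_n. \tag{2}$$
Bounded growth and a bounded selection ratio are also assumed in [5]. Monotonicity says that stagnation never shrinks the population. *Default TBPSA*, as analyzed in [5], has $\tau=1$, $\mu_n=2^nd$ and $\lambda_n=4\mu_n$.

## 2 Can we escape every plateau?

### 2.1 On a plateau, selection is random

**Definition 1.** An *exit set* is a Borel set $K$ of positive volume. The objective function is assumed constant on the plateau $\mathbb R^d\setminus K$, and is arbitrary on $K$. A *needle* is a bounded exit set at positive distance from $x_0$.

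**Definition 2.** Let $\nu$ be the first generation with an offspring in $K$, and let $t_n=\lambda_0+\dots+\lambda_n$. The *escape time* is $T=t_\nu$, with $T=\infty$ if there is no such generation.

By (2), $t_{n+1}\le(1+M^2)t_n$. Stopping in the middle of a generation would thus change $T$ by a bounded factor only.

Until generation $\nu$ has been sampled, the algorithm coincides with its version under random selection. We work with that version, called the *neutral run*. By exchangeability, we may assume that it selects the offspring $1,\dots,\mu_n$.

Let $\mathcal F_n$ be the $\sigma$-field of generations $0,\dots,n-1$, and let $\bar N_n=\mu_n^{-1}\sum_{i\le\mu_n}N_{n,i}$. Then $\log\sigma_n=\tau\sum_{k<n}\bar N_k$. On an enlarged probability space, we can write $\log\sigma_n=\tau B(v_n)$ for a Brownian motion $B$. The sequence $(x_n)$ is a martingale, with
$$\mathbb E\big[\|x_{n+1}-x_n\|^2\mid\mathcal F_n\big]=de^{2\tau^2}\sigma_n^2/\mu_n. \tag{3}$$

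The vector $W=e^{\tau N}Z$ has a density $q(\|z\|)$, where $q$ is positive, continuous and decreasing on $[0,\infty)$. Put $\Phi=1/q$ and $p_n=P(x_{n,1}\in K\mid\mathcal F_n)$.

Shrinking $K$ can only increase $T$, and our negative results concern needles. We may therefore always assume that $K$ lies in a ball of radius $R$ centered at $0$. Then
$$\frac1{p_n}\le\frac{\sigma_n^d\,\Phi(U_n)}{\operatorname{vol}K},\qquad U_n=\frac{R+\|x_n\|}{\sigma_n}. \tag{4}$$
The letters $c,C$ denote positive constants. They may depend on $d,\tau,K$, the schedule and other fixed parameters.

**Lemma 1.** *We have $\log q(e^y)=-y^2/(2\tau^2)+L(y)$, where $L'(y)\to\infty$ and $L'(y)=o(y)$ as $y\to\infty$. In particular, as $u\to\infty$,*
$$\log\Phi(u)\sim\frac{(\log u)^2}{2\tau^2},\qquad \frac{u\Phi'(u)}{\Phi(u)}\sim\frac{\log u}{\tau^2}. \tag{5}$$
*Moreover, $P(0\le\log\|Z\|\le y/4\mid\log\|W\|=y)\to1$.*

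**Proof:** Let $\omega(s)=\exp(d\,s-s^2/(2\tau^2)-e^{2s}/2)$. Since $\log\|W\|=\tau N+\log\|Z\|$,
$$q(e^y)=c\,e^{-y^2/(2\tau^2)-d\,y}\int e^{ys/\tau^2}\omega(s)\,\mathrm ds .$$
The normalized integrand is the conditional density of $\log\|Z\|$.

The function $L$ is an affine function plus a log-Laplace transform, so it is convex. As $\omega>0$ everywhere, $L'\to\infty$. For $y\ge0$ we have $ys/\tau^2\le\varepsilon y^2+C_\varepsilon(s^+)^2$, and $e^{C(s^+)^2}\omega(s)$ is integrable for every $C$. Hence $L(y)=o(y^2)$, and $L'(y)\le(L(2y)-L(y))/y=o(y)$.

Finally, the integral tends to infinity, while its parts over $s<0$ and over $s>y/4$ stay bounded. For the latter part, use $ys\le4s^2$. ∎

### 2.2 Almost linear growth is necessary and sufficient

**Theorem 1 (almost sure escape).** *Let $\Sigma=\sum_{n\ge1}1/(n\sqrt{v_n})$.*

1. *If $\Sigma=\infty$, then $P(T<\infty)=1$ for every exit set. In particular, the offspring of the neutral run are almost surely dense in $\mathbb R^d$.*
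2. *If $\Sigma<\infty$, then $P(T=\infty)>0$ for every needle. Almost surely, every bounded set contains only finitely many offspring of the neutral run.*

In both cases the set of offspring is unbounded. Also, $\mu_n\asymp n/(\log n)^a$ with $a\ge0$ gives $v_n\asymp(\log n)^{1+a}$. We obtain the following.

**Corollary 1.** *Every schedule escapes bounded plateaus almost surely. A schedule with $\mu_n\asymp n/(\log n)^a$, $a\ge0$, escapes all plateaus almost surely if and only if $a\le1$.*

The proof uses two lemmas. For $a>0$, let $\rho(a)=\min\{n:\log\sigma_n\ge a\}$, and let $H(a)$ be the first time at which $\tau B$ reaches $a$. By the reflection principle, $P(H(a)>v)=P(\tau\sqrt v\,|N|<a)$.

**Lemma 2.** *For $n\ge1$, $P(\rho(a)>n)\le 2a/(\tau\sqrt{v_n})+e^{-a^2/(2\tau^2)}$.*

**Proof:** The first term bounds $P(H(2a)>v_n)$. If $H(2a)\le v_n$, let $k\le n$ be the first index with $v_k\ge H(2a)$. Then $v_k-H(2a)\le1$. By the strong Markov property, the event $\tau B(v_k)<a$ has conditional probability at most $e^{-a^2/(2\tau^2)}$. ∎

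**Lemma 3.** *Assume $v_n\to\infty$. Let $\ell_m=2^{2^m}$, $n_m=\min\{n:n\mu_n\ge\ell_m\}$ and $w_m=v_{n_m}$. Then $\Sigma<\infty$ if and only if $\sum_m2^m/\sqrt{w_m}<\infty$.*

**Proof:** The sum of $1/n$ over $[\ell_m,\ell_{m+1})$ is of order $2^m$. By monotonicity, $\Sigma<\infty$ if and only if $\sum_m2^m/\sqrt{v_{\ell_m}}<\infty$.

Clearly $n_m\le\ell_m$. If $n_{m+1}\le k<\ell_m$, then $\mu_k\ge\ell_m^2/k>\ell_m$, so these indices contribute at most $1$ to $v_{\ell_m}$. Thus $w_m\le v_{\ell_m}\le w_{m+1}+1$. ∎

**Proof of the theorem:**

*Part 1.* By Lévy's conditional Borel–Cantelli lemma [16, Theorem 12.15], $K$ is hit infinitely often, almost surely on the event $\sum_n(1-(1-p_n)^{\lambda_n})=\infty$. It suffices to prove $\limsup\lambda_np_n>0$ almost surely.

If $v_n$ is bounded, we argue as in [5]. Since $\mathbb E\sigma_n^2=e^{2\tau^2v_n}$, both $\log\sigma_n$ and $x_n$ are $L^2$-bounded martingales. They converge, and (4) gives $\liminf p_n>0$.

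Now assume $v_n\to\infty$. Put $a_m=2^m/(8d)$, $\rho_m=\rho(a_m)$ and $h_m=\min\{n:v_n\ge a_m^3\}$. Then $v_{h_m}\le a_m^3+1$, and we have three estimates:

- $P(\rho_m>h_m)=O(a_m^{-1/2})$, by Lemma 2.
- $P(\exists k<h_m:\tau\bar N_k>a_m)\le3\tau^4a_m^{-4}\sum_{k<h_m}\mu_k^{-2}=O(1/a_m)$.
- $P(\|x_{\rho_m\wedge h_m}\|>a_m^2e^{a_m})=O(1/a_m)$, since (3) gives $\mathbb E\|x_{\rho_m\wedge h_m}\|^2\le Ce^{2a_m}v_{h_m}$.

These bounds are summable. Almost surely, for all large $m$, the generation $n=\rho_m$ therefore satisfies
$$v_n\le a_m^3+1,\qquad e^{a_m}\le\sigma_n\le e^{2a_m},\qquad U_n\le R+a_m^2 .$$
By (4) and (5), $\log p_n\ge-2^m/4-O(m^2)$.

The variables $H(a_m)-H(a_{m-1})$ are independent, and they exceed $w_m$ with probability at least $c\min(1,2^m/\sqrt{w_m})$. By Lemma 3 and the second Borel–Cantelli lemma, this happens for infinitely many $m$. For these $m$, we have $v_{\rho_m}\ge H(a_m)>w_m$, so $n=\rho_m>n_m$. Monotonicity gives $v_n\ge n/\mu_n$, whence
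$$\lambda_n^2\ge\mu_n^2\ge n\mu_n/v_n\ge\ell_m/(a_m^3+1).$$
As $(\log2)/2>1/4$, the product $\lambda_np_n$ tends to infinity along these generations.

*Part 2.* Here $v_n\to\infty$. Let $\mathcal G$ be the $\sigma$-field of all the $N_{n,i}$. Given $\mathcal G$, the vectors $x_{n,i}-x_1$, $n\ge1$, are centered isotropic Gaussian vectors, independent of generation $0$. For $n\ge2$, their variance per coordinate is at least
$$A_n=\sum_{k=1}^{n-1}\mu_k^{-2}\sum_{i\le\mu_k}\sigma_{k,i}^2\ \ge\ \mu_n^{-1}\max_{2\le k\le n}\sigma_k^2,$$
by the inequality of arithmetic and geometric means.

By Lemmas 2 and 3, almost surely $2\le\rho(8\cdot2^m)\le n_m$ for all large $m$. For $n_m\le n<n_{m+1}$ we have $n\mu_n\le e^{2\cdot2^m}$, and so $A_n\ge(n\mu_n)^7$. Hence $\sum_n\lambda_nA_n^{-d/2}<\infty$.

For a bounded set $K$, consider
$$g(z)=\sum_{n\ge1}\sum_{i\le\lambda_n}P(x_{n,i}-x_1\in K-z\mid\mathcal G).$$
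The terms with $n\ge2$ are at most $A_n^{-d/2}\operatorname{vol}K$. So $g$ is finite, and $g(z)\to0$ as $\|z\|\to\infty$ by dominated convergence. Given $\mathcal G$ and generation $0$, the expected number of later offspring in $K$ is $g(x_1)$. This number is thus almost surely finite.

Given $\mathcal G$, choose a ball disjoint from $K$ on which $g\le1/2$. With positive conditional probability, all of generation $0$ falls in this ball, and then so does $x_1$. In that case $K$ is never hit with conditional probability at least $1/2$. ∎

## 3 Can we escape in finite expected time?

A run is slow when its step-size freezes at a value that is small compared with its distance to $K$. This can happen in two ways:

- the step-size shrinks during the first generations;
- one selected offspring with a huge mutation drags the parent away, and the step-size does not follow.

These are measured by $G^n_*=\tau^{-1}\log(1/\sigma_n)$ and $G^n_{k,i}=\tau^{-1}\log(\sigma_{k,i}/\sigma_n)$, for $k<n$ and $i\le\mu_k$. Explicitly,
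$$G^n_*=-\sum_{j<n}\bar N_j,\qquad G^n_{k,i}=(N_{k,i}-\bar N_k)-\sum_{k<j<n}\bar N_j,$$
so that
$$\operatorname{Var}G^n_*=v_n,\qquad \operatorname{Var}G^n_{k,i}=1-1/\mu_k+v_n-v_{k+1}. \tag{6}$$

**Definition 3.** If $r_0<\infty$, let $V_k=1-1/\mu_k+r_{k+1}$ and $V=\max\{r_0,\sup_kV_k\}$.

Thus $V$ is the supremum of the variances in (6). Since $V_k\to1$, we always have $V\ge1$.

To absorb the factor $\sigma_n^d$ in (4), let $Q_{n,\beta}$ be the probability with density $\sigma_n^\beta/\mathbb E\sigma_n^\beta$, for $\beta\ge0$. Note that $1\le\mathbb E\sigma_n^\beta\le e^{\beta^2\tau^2r_0/2}$. This change of measure adds $\beta\tau/\mu_j$ to the mean of $N_{j,i}$ for $j<n$ and $i\le\mu_j$, and changes nothing else. Under $Q=Q_{n,\beta}$, (6) still holds, and
$$\mathbb E_QG^n_*=-\beta\tau v_n\le0,\qquad \mathbb E_QG^n_{k,i}=-\beta\tau(v_n-v_{k+1})\le0. \tag{7}$$
Given the $N_{j,i}$, the vector $x_n$ is Gaussian. Under $Q$, the variable $U_n$ therefore has the law of
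$$Re^{\tau G^n_*}+\|Z\|\Big(\sum_{k<n}\sum_{i\le\mu_k}\mu_k^{-2}e^{2\tau G^n_{k,i}}\Big)^{1/2}. \tag{8}$$

### 3.1 The escape time is governed by the frozen distribution

**Lemma 4.** *Let $\theta_*=e^{-d\tau^2}$.*

- *(a) If $0<\theta<\theta_*$, then $\mathbb E\Phi(\theta\|W\|)<\infty$. Moreover, $\mathbb E[\Phi(\theta\|W\|);\ \theta\|W\|>1]=O(\theta^8)$ as $\theta\to0$.*
- *(b) $\mathbb E\Phi(Ce^{\tau N})<\infty$ for every $C$.*
- *(c) Let $G$ be independent of $Z$, with $P(G>g)\le Ce^{-g^2/(2v)}$ for $g\ge0$. If $0<\gamma<1/v$, then $\mathbb E[\Phi(Ce^{\tau G}(1+\|Z\|))^\gamma]$ is bounded in terms of $C,v,\gamma,d,\tau$.*
- *(d) If $\theta\ge\theta_*$, then for all large $m$,*
$$\mathbb E\big[\Phi(\theta\|W\|);\ m\le\log\|W\|\le m+1,\ 0\le\log\|Z\|\le m/3\big]\ge c.$$

**Proof:** (a) We have
$$\mathbb E\Phi(\theta\|W\|)=\int_{\mathbb R^d}\frac{\Phi(\theta\|z\|)}{\Phi(\|z\|)}\,\mathrm dz .$$
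By (5), the integrand is $\|z\|^{(\log\theta)/\tau^2+o(1)}$. This proves the first claim. For $\theta\le e^{-(d+9)\tau^2}$, monotonicity in $\theta$ bounds the integrand by $C\|z\|^{-d-8}$, uniformly in $\theta$. Integrate over $\|z\|>1/\theta$.

(b) In the variable $y=\tau N$, the integrand is $\exp(O(y)-L(y+\log C))$ as $y\to\infty$. It is integrable because $L'\to\infty$.

(c) Fix $\gamma'\in(\gamma,1/v)$. By (5) and the inequality $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$, the variable in question is at most
$$C'\exp\big(\gamma'(G^+)^2/2\big)\exp\big(C'\log^2(1+\|Z\|)\big).$$
The two factors are independent, and their expectations are bounded as required.

(d) By monotonicity, assume $\theta=\theta_*$. By Lemma 1 and polar coordinates, the expectation is at least
$$c\int_m^{m+1}e^{d\,y}\frac{q(e^y)}{q(e^{y-d\tau^2})}\,\mathrm dy=c'\int_m^{m+1}e^{L(y)-L(y-d\tau^2)}\,\mathrm dy\ge c'. \qquad ∎$$

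The next lemma gives our upper bounds on $T$.

**Lemma 5.** *Let $\psi$ be positive and increasing on $[1,\infty)$, with $p\mapsto\psi(1/p)$ convex. If $\sup_n\mathbb E\psi(1/p_n)<\infty$, then for $n\ge1$,*
$$P(T>t_n)\le t_n^{-2}+\frac{C}{\psi(t_n/(2\log t_n))}.$$

**Proof:** Let $\Lambda_n=\sum_{j\le n}\lambda_jp_j$. Since $(1-p_j)^{\lambda_j}e^{\lambda_jp_j}\le1$, successive conditioning gives $\mathbb E[e^{\Lambda_n};\nu>n]\le1$. Hence $P(\nu>n,\ \Lambda_n>2\log t_n)\le t_n^{-2}$.

By Jensen's inequality, $\mathbb E\psi(t_n/\Lambda_n)\le\sum_{j\le n}(\lambda_j/t_n)\mathbb E\psi(1/p_j)\le C$. Markov's inequality then bounds $P(\Lambda_n\le2\log t_n)$. ∎

The next two lemmas give our lower bounds. In both, $K$ is a needle, $2\delta=\operatorname{dist}(0,K)$, and $u_J=\operatorname{dist}(x_J,K)/\sigma_J$.

**Lemma 6 (a distant parent stalls).** *There are constants $u_0,c,C$ such that the following holds on $\{\nu\ge J,\ u_J\ge u_0\}$. For $n\ge J$ and $0<\eta\le1/2$, with $w=v_n-v_J$,*
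$$P(\nu>n\mid\mathcal F_J)\ge P(\tau\sqrt w\,|N|\le\eta)-\frac{Cw}{\eta^2u_J^2}-\frac{Ct_n}{\sigma_J^d\,\Phi(e^{-3\eta}u_J)}. \tag{9}$$
*If $r_J\le1$, then also*
$$P\big(T\ge c\,\sigma_J^d\,\Phi(e^{-2\sqrt{r_J}}u_J)\mid\mathcal F_J\big)\ge c. \tag{10}$$

**Proof:** Call a generation $j\in[J,n]$ *calm* if $\sigma_j\le e^\eta\sigma_J$ and $\|x_j-x_J\|\le\eta u_J\sigma_J$.

By the reflection principle, the first inequality holds throughout $[J,n]$ with probability at least $P(\tau\sqrt w|N|\le\eta)$. Stop $(x_j)$ when this inequality first fails. By (3) and Doob's maximal inequality, the stopped martingale violates the second inequality with probability at most $Cw/(\eta u_J)^2$.

In a calm generation, $\operatorname{dist}(x_j,K)\ge e^{-2\eta}u_J\sigma_J$. Put $z=e^{-2\eta}u_J\sigma_J/\sigma_j$, so that $z\ge e^{-3\eta}u_J$. By (5), $z^dq(z)$ decreases for large $z$. For $u_0$ large enough,
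$$\frac{p_j}{\operatorname{vol}K}\le\sigma_j^{-d}q(z)=\frac{z^dq(z)}{(e^{-2\eta}u_J\sigma_J)^d}\le\sigma_J^{-d}q(e^{-3\eta}u_J).$$
A union bound over the offspring of calm generations gives (9).

For (10), take $\eta=\sqrt{r_J}/2$. The first term of (9) is at least $3c_0:=P(|N|\le1/(2\tau))$. After increasing $u_0$, the second is at most $c_0$. Put $t=c_0\sigma_J^d\Phi(e^{-3\eta}u_J)/C$. If $t<t_J$, then $T>t$. Otherwise apply (9) to the largest $n$ with $t_n\le t$. With conditional probability at least $c_0$, we get $T\ge t_{n+1}>t$. ∎

**Lemma 7 (the parent can become distant without hitting the needle).**

1. *Fix $J\ge1$ and let $G=G^J_*$. There is an event $\Gamma\in\mathcal F_J$ of positive probability, independent of $G$, such that $\nu\ge J$ and $u_J\ge\delta e^{\tau G}$ on $\Gamma\cap\{G\ge0\}$.*
2. *Assume $r_0<\infty$. Fix $\beta\ge0$ and $k$ with $\mu_k\ge2$. Let $J=J(m)>k$ satisfy $t_{J-1}=O(m^2)$. Put $Q=Q_{J,\beta}$ and*
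$$G=G^J_{k,1},\qquad Y=e^{\tau G}\|Z_{k,1}\|,\qquad E_m=\{\tau G\ge m/2,\ \|Z_{k,1}\|\ge1\}.$$
*For large $m$, there is an event $\Gamma_m\in\mathcal F_J$ with $Q(\Gamma_m)\ge c$, independent of $(G,Z_{k,1})$ under $Q$, such that $\nu\ge J$ and $u_J\ge(1-1/m)Y/\mu_k$ on $\Gamma_m\cap E_m$.*

**Proof:** For $j<J$ and $i\le\lambda_j$, Gaussian regression gives
$$\log\sigma_{j,i}=\tau(\bar N_0+\dots+\bar N_{j-1}+N_{j,i})=b_{j,i}\,\tau G+\xi_{j,i},$$
where the family $(\xi_{j,i})$ is independent of $G$. Put $\Delta_{j,i}=e^{\xi_{j,i}}\|Z_{j,i}\|$. If $b_{j,i}\le0$ and $G\ge0$, then $\|x_{j,i}-x_j\|\le\Delta_{j,i}$.

*Part 1.* All the $b_{j,i}$ are nonpositive. Take $\Gamma=\{\sum_{j<J}\sum_i\Delta_{j,i}\le\delta\}$. On $\Gamma\cap\{G\ge0\}$, the parent $x_J$ and all earlier offspring have norm at most $\delta$. The claim follows since $\sigma_J=e^{-\tau G}$.

*Part 2.* We have $\operatorname{Cov}(\bar N_l,G)\le0$ for all $l$, with equality for $l\le k$. Also $\operatorname{Cov}(N_{j,i},G)\le0$, except that $\operatorname{Cov}(N_{k,1},G)=1-1/\mu_k\ge1/2$. Hence all the $b_{j,i}$ are nonpositive, except $b_{k,1}\ge b:=1/(2+2r_0)$. Since $\operatorname{Var}G\ge1/2$ and $r_0<\infty$, the means and variances of the $\xi_{j,i}$ under $Q$ are bounded uniformly in $j,i,m$.

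Let $\Gamma_m$ be the event
$$\sum_{j\le k,\ (j,i)\ne(k,1)}\Delta_{j,i}\le\delta,\qquad\sum_{k<j<J}\sum_i\Delta_{j,i}\le m^3,\qquad\xi_{k,1}\ge-\log m .$$
The first condition involves a fixed number of terms, so its probability is bounded below. The second fails with probability $O(1/m)$, by Markov's inequality. The third fails with probability $o(1)$. Thus $Q(\Gamma_m)\ge c$.

On $\Gamma_m\cap E_m$, the mutation $(k,1)$ has length $D=\sigma_{k,1}\|Z_{k,1}\|\ge e^{bm/2}/m$. The other offspring of generations $0,\dots,k$ have norm at most $\delta$. For large $m$, the points $x_{k,1}$, $x_J$, and all offspring of generations $k+1,\dots,J-1$ have norm at least
$$D/\mu_k-\delta-m^3\ \ge\ R+(1-1/m)D/\mu_k .$$
The claim follows since $D/\sigma_J=Y$. ∎

Let $\gamma>0$ and $r_J\le1$. Combining Part 2 for $\beta=\gamma d$ with (10), we obtain, for large $m$,
$$\mathbb E[T^\gamma;E_m]\ge c\,\mathbb E_{Q_{J,\gamma d}}\Big[\Phi\Big(\big(1-\tfrac1m\big)e^{-2\sqrt{r_J}}\,\frac Y{\mu_k}\Big)^\gamma;\ E_m\Big]. \tag{11}$$

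### 3.2 Population increase cannot remove the heavy tail

**Theorem 2 (moments of the escape time).** *Assume $r_0<\infty$. If $0<\gamma<1/V$, then $\mathbb ET^\gamma<\infty$ for every exit set. If $\gamma>1/V$, then $\mathbb ET^\gamma=\infty$ for every needle.*

**Proof:** Let $\gamma<1/V$ and $Q=Q_{n,\gamma d}$. Define $G$ by the weighted average
$$e^{2\tau G}=\frac1{1+v_n}\Big(e^{2\tau G^n_*}+\sum_{k<n}\sum_{i\le\mu_k}\mu_k^{-2}e^{2\tau G^n_{k,i}}\Big).$$
For $s\ge2\tau$, Jensen's inequality with (6) and (7) gives $\mathbb E_Qe^{sG}\le e^{s^2V/2}$. So $Q(G>g)\le e^{-g^2/(2V)}$ for $g\ge2\tau V$.

The expression (8) is at most $Ce^{\tau G}(1+\|Z\|)$. By (4) and Lemma 4(c), $\sup_n\mathbb Ep_n^{-\gamma}<\infty$. Since $t_{n+1}=O(t_n)$, Lemma 5 gives $P(T>t)=O((t^{-1}\log t)^\gamma)$. This holds for every $\gamma<1/V$, which proves the first claim.

Now let $\gamma>1/V$. Suppose first that $\gamma r_0>1$. Fix $J$ with $\gamma v_J>1$ and $r_J\le1$, and let $G=G^J_*$. By Lemma 7(1) and (10),
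$$\mathbb ET^\gamma\ge c\,\mathbb E\big[e^{-\gamma d\tau G}\Phi(ce^{\tau G})^\gamma;\ G\ge C\big].$$
By (5), the variable inside is $\exp((\gamma+o(1))G^2/2)$ as $G\to\infty$. Its expectation is infinite, because $\gamma\operatorname{Var}G>1$.

Otherwise $V_k>1/\gamma\ge r_0$ for some $k$, which forces $\mu_k\ge2$. Fix $J>k$ with $\gamma\operatorname{Var}G^J_{k,1}>1$ and $r_J\le1$. The right-hand side of (11) is then infinite, for the same reason. ∎

### 3.3 A finite mean requires each reciprocal size to dominate all later ones

Theorem 2 never gives a finite mean, since $V\ge1$. The following theorem decides the boundary case.

**Theorem 3 (finite expected escape time).** *Consider the conditions*

- *(C1) $r_0\le1$;*
- *(C2) $r_{k+1}\le1/\mu_k$ for every $k\ge0$;*
- *(C3) $\log\mu_k>d\tau^2(1-1/\mu_k)$ for every $k$ such that $r_{k+1}=1/\mu_k$.*

*If all three hold, then $\mathbb ET<\infty$ for every exit set. Otherwise, $\mathbb ET=\infty$ for every needle.*

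**Proof:** Call $k$ *tight* if $r_{k+1}=1/\mu_k$, and put $\theta_k=\mu_k^{-1}e^{-d\tau^2/\mu_k}$. Condition (C3) says that $\theta_k<\theta_*$ for tight $k$. Conditions (C1) and (C2) together say that $r_0<\infty$ and $V=1$. They imply
$$r_{k+1}\le r_k/2,\qquad \max(2,2^k)\le\mu_k\le2/r_k. \tag{12}$$

*Sufficiency.* Since $\theta_k\to0$, we can fix $\varepsilon>0$ such that $(1+\varepsilon)^3\theta_k<\theta_*$ for all tight $k$.

Let $\psi(t)=t(1+\log t)^4$. The function $\psi(1/p)$ is convex on $(0,1]$, as a product of positive decreasing convex functions. If $\sup_n\mathbb E\psi(1/p_n)<\infty$, then Lemma 5 gives $P(T>t)=O(1/(t\log^3t))$, and so $\mathbb ET<\infty$.

By (5), the ratio $\Phi((1+\varepsilon)u)/\Phi(u)$ eventually exceeds a positive power of $u$. With (4), this gives
$$\psi(1/p_n)\le C(\sigma_n^d+\sigma_n^{d+1})\,\Phi((1+\varepsilon)U_n).$$
It therefore suffices to bound $\mathbb E_Q\Phi((1+\varepsilon)U_n)$ uniformly in $n$, for $Q=Q_{n,\beta}$ and $\beta\in\{d,d+1\}$. We identify $U_n$ with (8).

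We will use the following comparison. If $G$ is Gaussian with mean at most $a$ and variance at most $1$, then $P(G>g)\le2P(N+a>g)$ for all real $g$. Hence
$$\mathbb EF(G)\le2\,\mathbb EF(N+a)\quad\text{for every nondecreasing }F\ge0. \tag{13}$$

Put $C_1=(\sum_k\mu_k^{-1/2})^{1/2}$, which is finite by (12), and $C_2=3(1+\varepsilon)(1+1/\varepsilon)$. Fix $k_0$ so that the second estimate of Lemma 4(a) applies to $\theta=C_1C_2\mu_k^{-1/4}$ for all $k\ge k_0$.

Let $Y_{k,i}=e^{\tau G^n_{k,i}}\|Z\|$. Let $I$ be the set of pairs $(k,i)$ with $k<\min(k_0,n)$ and $i\le\mu_k$; its size is bounded independently of $n$. With empty maxima equal to $0$, define
$$X_1=\max_{(k,i)\in I}\frac{Y_{k,i}}{\mu_k},\qquad X_2=|I|\max_{a\ne a'\in I}\sqrt{Y_aY_{a'}},$$
$$X_3=Re^{\tau G^n_*},\qquad X_4=C_1\max_{k_0\le k<n,\ i\le\mu_k}\mu_k^{-1/4}Y_{k,i}.$$
The sum $\sum_IY_{k,i}/\mu_k$ is at most its largest term plus $|I|$ times its second largest term, so it is at most $X_1+X_2$. The remaining indices contribute at most $X_4$ to (8). Thus $U_n\le X_1+X_2+X_3+X_4$. According to whether or not $X_2+X_3+X_4\le\varepsilon X_1$, we get
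$$(1+\varepsilon)U_n\le\max\{(1+\varepsilon)^2X_1,\ C_2X_2,\ C_2X_3,\ C_2X_4\}.$$
As $\Phi$ of a maximum is at most the sum of the values of $\Phi$, we treat the four terms separately.

- **The term $X_1$.** Fix $(k,i)\in I$. If $k$ is not tight, then $\operatorname{Var}G^n_{k,i}\le V_k<1$, and Lemma 4(c) gives a uniform bound. If $k$ is tight, the same lemma gives a finite bound for each $n$, since the variance is $1-r_n$. For large $n$, (7) shows that $\tau G^n_{k,i}$ has mean at most $-d\tau^2/\mu_k+\log(1+\varepsilon)$. By (13) and Lemma 4(a),
$$\mathbb E_Q\Phi\big((1+\varepsilon)^2Y_{k,i}/\mu_k\big)\le2\,\mathbb E\Phi\big((1+\varepsilon)^3\theta_k\|W\|\big)<\infty .$$

- **The term $X_2$.** Let $a=(k,i)$ and $a'=(k',i')$ be distinct, with $k\le k'$. If $k=k'$, then $\operatorname{Var}(G^n_a-G^n_{a'})=2$. If $k<k'$, this difference is $N_{k,i}-\bar N_k$ plus an independent variable, so its variance is at least $1/2$. By the parallelogram identity, $(G^n_a+G^n_{a'})/2$ has variance at most $7/8$. Its mean is nonpositive, so Lemma 4(c) applies.

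- **The term $X_3$.** By (C1), $\operatorname{Var}G^n_*\le1$. Apply (13) and Lemma 4(b).

- **The term $X_4$.** By (13) and Lemma 4(a),
$$\mathbb E_Q\Phi(C_2X_4)\le\Phi(1)+C\sum_{k\ge k_0}\mu_k\big(\mu_k^{-1/4}\big)^8<\infty .$$

This proves sufficiency.

*Necessity.* Let $K$ be a needle. There are three cases.

**Case 1: $r_0=\infty$.** If $\Sigma<\infty$, Theorem 1 applies. Otherwise $v_n\le(\log n)^3\le(\log t_n)^3$ for infinitely many $n$, and we let $n\to\infty$ along these indices.

Fix $J$ with $v_J\ge4$, and take $G,\Gamma$ from Lemma 7(1). The event $\Gamma\cap\{G\ge2\sqrt{\log t_n}\}$ has probability at least $t_n^{-1/2+o(1)}$. On this event,
$$u_J\ge\delta e^{2\tau\sqrt{\log t_n}},\qquad \sigma_J^d\,\Phi(e^{-3/2}u_J)\ge t_n^{2+o(1)}.$$
Apply (9) with $\eta=1/2$. Its first term is at least $c(\log t_n)^{-3/2}$, and the other two are negligible in comparison. Hence $P(T>t_n)\ge t_n^{-1/2+o(1)}$, and $\mathbb ET=\infty$.

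**Case 2: $r_0<\infty$ and $V>1$.** Apply Theorem 2 with $\gamma=1$.

**Case 3: $V=1$, and $\theta_k\ge\theta_*$ for some tight $k$.** For large $m$, let $J$ be the first index with $r_J\le m^{-2}$. By (12),
$$t_{J-1}\le M\sum_{j<J}2/r_j\le4M/r_{J-1}\le4Mm^2 .$$
So (11) applies with $\gamma=1$.

Under $Q_{J,d}$, the variable $\tau G^J_{k,1}$ has mean $-d\tau^2(1/\mu_k-r_J)$ and variance $\tau^2(1-r_J)$. Since $m^2r_J\le1$, its density on $[m/2,m+1]$ is at least a constant times the density of $\tau N-d\tau^2/\mu_k$.

Also, $(1-1/m)e^{-2\sqrt{r_J}}=1-O(1/m)$. By (5), removing this factor in (11) changes $\Phi$ by a bounded factor as long as $\log Y\le m+1$.

On the event of Lemma 4(d), $\tau N-d\tau^2/\mu_k$ lies in $[m/2,m+1]$ for large $m$. Therefore
$$\mathbb E[T;E_m]\ge c\,\mathbb E\big[\Phi(\theta_k\|W\|);\ m\le\log\|W\|\le m+1,\ 0\le\log\|Z\|\le m/3\big]\ge c' .$$
But $P(E_m)\to0$, because $G^J_{k,1}$ is centered with variance at most $1$ under $P$. If $T$ were integrable, $\mathbb E[T;E_m]$ would tend to $0$. Hence $\mathbb ET=\infty$. ∎

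## 4 Results for usual population rules

**Corollary 2 (doubling is critical).** *Let $\mu_{n+1}=\lceil\alpha\mu_n\rceil$ with $\alpha>1$, and let $K$ be a needle. If $\mu_0=1$, then $\mathbb ET=\infty$. If $\mu_0\ge2$, then:*

| Growth factor | Expected escape time |
|---|---|
| $\alpha<2$ | infinite |
| $\alpha=2$ | finite if and only if $d\tau^2<\dfrac{\mu_0\log\mu_0}{\mu_0-1}$ |
| $\alpha>2$ | finite |

**Proof:** If $\mu_0=1$, then (C1) fails. If $\alpha<2$, then $\mu_kr_{k+1}\to1/(\alpha-1)>1$, and (C2) fails. If $\alpha>2$, then (C1) and (C2) hold strictly. If $\alpha=2$, then $r_0=2/\mu_0\le1$ and every $k$ is tight. As $\mu\log\mu/(\mu-1)$ increases with $\mu$, (C3) reduces to the case $k=0$. ∎

**Corollary 3 (default TBPSA).** *In every dimension, default TBPSA finds each needle almost surely, and its expected number of evaluations is infinite. For $d\ge2$, any one of the following changes makes the expectation finite:*

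- *a growth factor $\alpha>2$;*
- *a learning rate $\tau\le1/\sqrt d$;*
- *an initial size $\mu_0\ge e^d$.*

**Proof:** Use Theorem 1 and Corollary 2. For $d\ge2$ we have $d\log d/(d-1)<d$. For $\mu\ge2$ we have $\mu\log\mu/(\mu-1)>\max(1,\log\mu)$. ∎

Remarks:

- A rule that keeps the same size for two consecutive generations violates (C2). Waiting to fill the window of the test therefore makes the mean infinite, whatever the other parameters. If $\mu_0\ge2$ and the size doubles every $s$ generations, then $V=1+2(s-1)/\mu_0$.
- By Theorems 2 and 3, $\mathbb ET^\gamma=\infty$ for every $\gamma>1$, every needle and every schedule. In contrast, restarting from the initial state at fixed intervals gives $T$ a geometric tail.
- These infinite expectations come from rare runs. For default TBPSA with $d\ge2$, all moments of order less than $1$ are finite.

## 5 Conclusion

We have characterized the population schedules that escape every plateau, both almost surely and in finite expected time. Bounded plateaus are escaped almost surely without any growth. Unbounded plateaus need almost linear growth, but not convergence of the step-size. A finite mean needs exponential growth, and the factor $2$ of TBPSA lies exactly at the threshold. For the tail of the running time, no schedule can replace restarts.

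### Further work

Our rules see only fitness values, as the test of TBPSA does. Rules that also observe the step-size and the parent are not covered, and might give lighter tails. We also leave open the dependence of the finite mean on the size and distance of the needle, and the corresponding thresholds under covariance matrix adaptation.

## References

[1] S. Asmussen and L. Rojas-Nandayapa. Asymptotics of sums of lognormal random variables with Gaussian copula. *Statistics & Probability Letters* 78, 2008.

[2] A. Auger and N. Hansen. A restart CMA evolution strategy with increasing population size. *IEEE CEC*, 2005.

[3] M. Babillot, P. Bougerol and L. Elie. The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case. *Annals of Probability* 25, 1997.

[4] H.-G. Beyer and K. Deb. On self-adaptive features in real-parameter evolutionary algorithms. *IEEE Transactions on Evolutionary Computation* 5, 2001.

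[5] M.-L. Cauwet and O. Teytaud. Population control meets Doob's martingale theorems: the noise-free multimodal case. arXiv:2005.13970, 2020.

[6] T. Glasmachers. Global convergence of the (1+1) evolution strategy. arXiv:1706.02887, 2017.

[7] Y. Guivarc'h, M. Keane and B. Roynette. *Marches aléatoires sur les groupes de Lie*. Lecture Notes in Mathematics 624, Springer, 1977.

[8] N. Hansen. An analysis of mutative σ-self-adaptation on linear fitness functions. *Evolutionary Computation* 14, 2006.

[9] M. Hellwig and H.-G. Beyer. Evolution under strong noise: a self-adaptive evolution strategy can reach the lower performance bound – the pcCMSA-ES. *PPSN XIV*, 2016.

[10] W. M. Hirsch. A strong law for the maximum cumulative sum of independent random variables. *Communications on Pure and Applied Mathematics* 18, 1965.

[11] S. Kakeya. On the partial sums of an infinite series. *Science Reports of the Tôhoku Imperial University* 3, 1914.

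[12] J. Lässig and D. Sudholt. Adaptive population models for offspring populations and parallel evolutionary algorithms. arXiv:1102.0588, 2011.

[13] A. Omeradzic and H.-G. Beyer. On the interaction of adaptive population control with cumulative step-size adaptation. arXiv:2410.00595, 2024.

[14] J. Rapin and O. Teytaud. Nevergrad: a gradient-free optimization platform. Software, 2018.

[15] G. Rudolph. Self-adaptive mutations may lead to premature convergence. *IEEE Transactions on Evolutionary Computation* 5, 2001.

[16] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
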